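# The least cost of verifying a constraint qualification implied by CPLD or by quasinormality in polynomial programming

Claude

*Autonomous unpublished manuscript*

## Abstract

One would like a constraint qualification to be both weak and easy to verify. We determine how far these aims are compatible for rational polynomial constraints of degree at most $D$, for any fixed $D\ge3$, at a rational feasible point. Given a condition, we ask for the complexity of the easiest constraint qualification that it implies.

For the Constant Positive Linear Dependence (CPLD) condition, the answer is exactly the complexity of testing whether a symbolic determinant vanishes, a problem solvable in randomized polynomial time. For quasinormality, and for the local error bound, the answer is exactly $\mathrm{coNP}^{\mathrm{PosSLP}}$. In particular, unless NP = RP, no constraint qualification implied by quasinormality can be verified in randomized polynomial time. We also give the exact answer for the conditions of Abadie and Guignard.

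The upper bound for quasinormality rests on a geometric theorem. If analytic constraints have a local error bound, every linearized feasible direction is tangent to a feasible analytic arc cut out by linearly independent constraints, and a short pivoting procedure finds these constraints.

**Key words:** Nonlinear programming, constraint qualifications, CPLD condition, quasinormality, feasible arcs, computational complexity.

## 1 Introduction

The KKT conditions may fail at a local minimizer. Constraint qualifications are the hypotheses on the constraints that exclude this failure, and most convergence theorems of nonlinear programming contain one.

Andreani, Martínez and Schuverdt [1] showed that the CPLD condition of Qi and Wei [2] is a constraint qualification, because it implies the quasinormality of Hestenes [3]. Their paper opens with two competing demands: a qualification ought to be weak, and one ought to be able to check it.

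The first demand has been pursued at length. CPLD contains the constant rank condition CRCQ [4], and it has been relaxed successively to RCPLD [5], CRSC and CPG [6], and cone continuity [7]. See [8] for a recent variant. Quasinormality contains pseudonormality [9] and implies the local error bound [10]. All these conditions imply that of Guignard, which cannot be weakened [11].

Much less is known about the second demand. Local optimality is hard to test [12], as are several hypotheses that guarantee the existence of minimizers [13]. The classical qualifications have been checked on the normal forms of generic families [14]. However, the hardness of one particular qualification would settle little, because a weaker one may be easier to test. For example, we will see that CPLD is coNP-complete, whereas the weaker CRSC has a simple randomized test.

The question is therefore the following. Given a condition $\mathcal P$, how hard is the easiest constraint qualification, known or not, that holds wherever $\mathcal P$ holds? We answer it for rational polynomial constraints of bounded degree at rational points. The problems in the table are defined in Section 2.

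| $\mathcal P$ | Easiest qualification implied by $\mathcal P$ | Proved in |
|---|---|---|
| CRCQ, CPLD, CRSC | equivalent to SDIT, which is in coRP | Theorem 1 |
| Quasinormality, error bound | equivalent to ∀POS, which is $\mathrm{coNP}^{\mathrm{PosSLP}}$-complete | Theorem 3 |
| Abadie, Guignard | equivalent to ∀FEAS, which is $\Pi_2^p$-hard and $\exists\mathbb R$-hard | Theorem 4 |
| Pseudonormality, CPG | coNP-hard (lower bound only) | Theorem 5 |

Thus, unless NP = RP, the implication proved in [1] crosses the boundary of what can be verified efficiently. The same is true of the step from CRSC to CPG. We are not aware of earlier bounds that apply to all the qualifications weaker than a given one.

Two constructions do most of the work. The first represents a polynomial by cubic equations in a way that survives perturbations of their right-hand sides (Lemma 2). The second is a pivoting procedure that produces feasible arcs from an error bound (Theorem 2).

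Several devices are borrowed:

- the commutator of Ben-Or and Cleve [15];
- Tardos' idea of discarding constraints with a large slack [16];
- Newton's method for exact sign tests, as in [17];
- rational approximation of signs, as in [18];
- the replacement of "for all $\varepsilon$" by one very small number, as in [19].

Section 2 fixes the definitions. Section 3 treats CPLD and quasinormality. Section 4 deals with other qualifications and with the computation of descent arcs, and Section 5 collects conclusions and open cases.

## 2 Definitions

Let $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be analytic. Let $X=\{y\mid h(y)=0,\ g(y)\le0\}$, $x\in X$ and $I(x)=\{j\mid g_j(x)=0\}$. We denote by $T$ the tangent cone of $X$ at $x$, and we set

$$L=\{d\mid h'(x)d=0,\ \nabla g_j(x)^Td\le0\ \ \forall j\in I(x)\}.$$

Then $T\subset L$. By Farkas' lemma, $x$ is a KKT point for an objective $f$ if and only if $\nabla f(x)^Td\ge0$ for all $d\in L$.

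We call $(\lambda,\mu)\ne0$ *singular* if $\mu\ge0$, $\mu_j=0$ for $j\notin I(x)$, and $h'(x)^T\lambda+g'(x)^T\mu=0$. The Mangasarian-Fromovitz condition (MFCQ) says that there is no singular pair. The other conditions at $x$ are the following.

- *CRCQ.* Every family of gradients of active constraints that is linearly dependent at $x$ remains dependent near $x$.
- *CPLD.* For every singular pair, the gradients with nonzero multipliers remain dependent near $x$.
- *CRSC.* Let $J_-$ be the set of $j\in I(x)$ such that $\nabla g_j(x)$ is orthogonal to $L$. The family $\{\nabla h_i\}_{i=1}^m\cup\{\nabla g_j\}_{j\in J_-}$ has constant rank near $x$.
- *Quasinormality.* There is no singular pair for which points $y$ arbitrarily near $x$ satisfy $\lambda_ih_i(y)>0$ and $\mu_jg_j(y)>0$ for all nonzero $\lambda_i$ and $\mu_j$.
- *Pseudonormality.* For every singular pair, $\lambda^Th+\mu^Tg\le0$ near $x$.
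- *Error bound.* For some $\kappa$ and all $y$ near $x$, $\operatorname{dist}(y,X)\le\kappa(\|h(y)\|+\|g(y)_+\|)$.
- *Abadie:* $T=L$. *Guignard:* $\operatorname{cl\,conv}T=L$.

Of the constant positive generator condition (CPG) we need only a special case, which is immediate from its definition in [6]. Suppose that MFCQ holds after one active inequality is removed. Suppose also that, throughout a neighborhood of $x$, the gradient of this inequality is a combination of the gradients of the other constraints active at $x$, with nonnegative coefficients for the inequalities. Then CPG holds.

All these conditions are constraint qualifications, and by [1, 5, 6, 9, 10],

$$\text{CRCQ}\Rightarrow\text{CPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG},$$

$$\text{CPLD or pseudonormality}\Rightarrow\text{quasinormality}\Rightarrow\text{error bound}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard}.$$

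Fix $D\ge3$. An *instance* is a triple $(h,g,x)$ in which $h$ and $g$ are rational polynomial maps of degree at most $D$ and $x\in X$ is rational. A *condition* is a set of instances. It is a *constraint qualification* if, in each of its instances, $x$ is a KKT point for every $C^1$ objective that has a local minimum on $X$ at $x$.

We say that an instance is *unqualified* if some linear function has a local minimum on $X$ at $x$ without satisfying the KKT conditions there. Such an instance belongs to no constraint qualification.

All reductions are polynomial-time many-one reductions. We say that a decision problem $\Pi$ is the *cost* of a condition $\mathcal P$ if

1. $\Pi$ reduces to every constraint qualification implied by $\mathcal P$, and
2. some constraint qualification implied by $\mathcal P$ reduces to $\Pi$.

To prove the first property, it suffices to map the affirmative inputs of $\Pi$ into $\mathcal P$ and the negative inputs to unqualified instances.

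A *circuit* is a straight-line program that uses $+,-,\times$, its inputs and the constant $1$. The problem PosSLP asks whether a circuit without inputs computes a positive integer. An oracle for it amounts to exact rational arithmetic and comparisons at unit cost [17]. Our three reference problems are the following.

- **SDIT.** Given a square matrix of affine forms with integer coefficients, is its determinant the zero polynomial?
- **∀POS.** Given a circuit $C$, is $C(b)>0$ for all $b\in\{-1,1\}^r$?
- **∀FEAS.** Given a system $P(b,w)=0$ of integer polynomials of degree at most two, does it have a real solution $w$ for every $b\in\{-1,1\}^r$?

We may assume that $r\ge1$. SDIT is in coRP, by evaluation at a random point [20]. A deterministic polynomial algorithm for it would imply superpolynomial lower bounds in Boolean or algebraic complexity [21]. The problem ∀POS is coNP-hard. The problem ∀FEAS contains both ∀∃SAT and the existential theory of the reals.

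Finally, given an instance, clear the denominators of the gradients at $x$, and let $a\ge1$ bound the absolute values of the resulting entries. Put

$$\mathcal G=\{d\in L\cap\mathbb Z^n\mid \|d\|_\infty\le n!\,a^n\}.$$

Cramer's rule, applied to the extreme rays of the intersection of $L$ with each orthant, shows that $\mathcal G$ generates $L$.

## 3 Main results

We begin with two auxiliary results. Write $\tau_k=2^{-2^k}$. This number is obtained from $1/2$ by $k$ squarings, so it is defined by an existential formula of length polynomial in $k$.

**Lemma 1.** *Fix bounds on the degrees and on the number of quantifier blocks. There is a polynomial $\pi$ with the following property. If $\Phi(\varepsilon)$ is a prenex formula over the reals that respects these bounds and has integer coefficients, length at most $N$ and one free variable, then its truth value is constant on $(0,\tau_{\pi(N)}]$.*

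*Proof.* By effective quantifier elimination [22, Theorem 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are at most $2^{N^{O(1)}}$. Apply Cauchy's lower bound to their nonzero roots. □

The usual translation of a computation into equations, one for each operation, is correct only where the equations hold. Rank conditions also concern infeasible points, so we need a translation that stays correct there.

A *branching program* is a directed graph on nodes $1,\dots,N$, whose edges $i\to j$ satisfy $i<j$ and carry rational affine forms $\ell_{ji}(z)$. It computes the sum, over all paths from $1$ to $N$, of the product of the labels. Arithmetic formulas can be converted into branching programs in polynomial time, by series and parallel composition. So can determinants of matrices of affine forms [23].

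**Lemma 2.** *Given a branching program for $\varphi(z)$, one can construct in polynomial time a rational point $\bar w$, polynomials $e_1,\dots,e_s$ in $(z,w)$ of degree at most three, and a component $\omega$ of $w$, with the following properties. The functions $(z,e)$ are analytic coordinates near $(0,\bar w)$, they vanish at that point, and*

$$\omega=\alpha(e)+\beta(e)\varphi(z),\tag{1}$$

*where $\alpha$ and $\beta$ are analytic, $\alpha(0)=0$ and $\beta(0)=1$.*

*Proof.* We use matrices indexed by $0,\dots,N+1$, with matrix units $E_{ij}$. Let $U$ be the product of the matrices $I+\ell_{ji}(z)E_{ji}$, one for each edge, with the edges of smaller $i$ placed further to the right. Then $U_{N1}=\varphi$, and row $0$ of $U$ is that of $I$.

Put $R=UE_{10}U^{-1}=UE_{10}$ and $S=E_{N+1,N}$. We have $R^2=S^2=RS=0$ and $SR=\varphi E_{N+1,0}$. Hence

$$(I+S)(I+R)(I-S)(I-R)=I+\varphi E_{N+1,0}.$$

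Since $I\pm R=U(I\pm E_{10})U^{-1}$, the left-hand side is a product $M_q(z)\cdots M_1(z)$ of polynomially many elementary matrices with affine entries.

Let $w$ consist of the entries of matrices $V_1,W_1,\dots,V_q,W_q$, and set $W_0=I$. Let $e$ consist of the entries of

$$F_k=V_kM_k(z)W_{k-1}-I,\qquad G_k=V_kW_k-I,\qquad k=1,\dots,q.$$

For small $e$ these relations are inverted by

$$V_k=(I+F_k)W_{k-1}^{-1}M_k^{-1},\qquad W_k=M_kW_{k-1}(I+F_k)^{-1}(I+G_k).$$

Thus $(z,e)$ are analytic coordinates, and $z=0$, $e=0$ determines a rational $\bar w$ of polynomial size. Moreover,

$$W_q=(I+\varphi E_{N+1,0})\,H(e),\qquad H(e)=(I+F_1)^{-1}(I+G_1)\cdots(I+F_q)^{-1}(I+G_q).$$

Take $\omega=(W_q)_{N+1,0}$, $\alpha=H_{N+1,0}$ and $\beta=H_{00}$. □

**Theorem 1.** *SDIT reduces to every constraint qualification implied by CRCQ, and CRSC reduces to SDIT. Consequently, the cost of each of CRCQ, CPLD and CRSC is SDIT.*

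*Proof.* Let $P(u_1,\dots,u_r)$ be a symbolic determinant, and choose $\ell$ with $2^\ell$ larger than the order of the matrix. Apply Lemma 2 to $\varphi(t,u)=t^2P(u)$. Introduce further variables $v_1,\dots,v_{r\ell}$, write $v_0=t$, and add to $e=0$ the equations

$$v_i-v_{i-1}^2=0\quad(1\le i\le r\ell),\qquad u_i-v_{i\ell}=0\quad(1\le i\le r).$$

Denote all these equations by $c_1=\dots=c_m=0$. Let $x$ be the point at which $w=\bar w$ and all other variables vanish. Then $(t,c)$ are coordinates near $x$.

On $\{c=0\}$ we have $u_i=t^{2^{i\ell}}$, so $\omega=t^2\tilde P(t)$ for a univariate polynomial $\tilde P$. Distinct monomials of $P$ give distinct powers of $t$. Hence $\tilde P\equiv0$ if and only if $P\equiv0$.

The derivative of $\omega$ along $\{c=0\}$ vanishes at $x$, so linear algebra gives rational $\gamma_k$ with $\nabla\omega(x)=\sum\gamma_k\nabla c_k(x)$. Put $h_0=\omega+\sum(1-\gamma_k)c_k$, and consider the system $c=0$, $h_0=0$. Since $\nabla h_0(x)=\sum\nabla c_k(x)$, every proper subfamily of its gradients is independent at $x$.

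If $P\equiv0$, then $h_0$ is a function of $c$ by (1). The whole family of gradients is then dependent near $x$, and CRCQ holds. If $P\not\equiv0$, then $x$ is isolated in $X$, while $L$ is a line on which $t$ is not constant. The objective $t$ shows that the instance is unqualified.

We turn to CRSC. The set $J_-$ is found by linear programming. Partition the matrix $H(y)$ of the gradients that occur in CRSC so that $H_{11}(x)$ is nonsingular and its order is the rank of $H(x)$. The rank is constant near $x$ exactly when the Schur complement of $H_{11}$ vanishes near $x$. Equivalently,

$$\det\begin{pmatrix}H_{11}(y)&H_{12}(y)v\\ u^TH_{21}(y)&u^TH_{22}(y)v\end{pmatrix}$$

is the zero polynomial in $(y,u,v)$.

It remains to make the entries affine. An entry $f_0+f_1f_2$ can be replaced by $f_0$ without changing the determinant. For this, append a column with $f_1$ in the row of that entry, a row with $-f_2$ in its column, and a $1$ on the new diagonal position. Polynomially many such steps suffice. □

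We now construct feasible arcs. Until the end of the proof of Lemma 3, we translate $x$ to the origin, discard the inactive constraints and write each equality as two inequalities. This affects neither $L$ nor the error bound. The system becomes $g\le0$, with $g(0)=0$ and $p$ components. Let $A=g'(0)$, with rows $a_j^T$.

Fix $d\in L$ and put

$$J(d)=\{j\mid a_j^Td=0\},\qquad V=\operatorname{span}\{a_j\mid j\in J(d)\}.$$

We call $B\subset J(d)$ a *basis* if $\{a_j\}_{j\in B}$ is a basis of $V$. By the Implicit Function Theorem, the system

$$g_B(y)=0,\qquad y\in td+V$$

has a unique solution $y_B(t)$ near $0$ for small $t$. This solution is analytic, with $y_B(0)=0$ and $y_B'(0)=d$. We call it a *basic arc*, and we say that it is *feasible* if $y_B(t)\in X$ for all small $t>0$. By analyticity, each $g_j(y_B(t))$ has a constant sign for small $t>0$.

Choose $\Gamma\ge1$ such that

$$|a_j^Tv|\le\Gamma\|A_Bv\|_\infty\tag{2}$$

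for all bases $B$, all $j\in J(d)$ and all $v\in V$. For rational data, Cramer's rule provides such an integer $\Gamma$ of polynomial size. Put $K=2\Gamma$ and $\eta=K^{-(p+3)}$.

**Algorithm 1.** Start with $J=J(d)$.

*Step 1.* Choose a basis $B\subset J$. If $y_B$ is feasible, return $B$.

*Step 2.* Put $\rho(t)=\|g_J(y_B(t))\|_\infty$ and $c=\lim_{t\downarrow0}g_J(y_B(t))/\rho(t)$. Compute $\tilde c$ with $c_j-\eta\le\tilde c_j\le c_j$ for all $j\in J$.

*Step 3.* If the polyhedron $\{v\in V\mid\tilde c+A_Jv\le0\}$ is empty, declare failure. Otherwise compute a vertex $\tilde v$ and the slack $s=-\tilde c-A_J\tilde v$.

*Step 4.* Choose $\theta\in\{\eta,\eta K,\dots,\eta K^p\}$ such that no $s_j$ lies in $(\theta,K\theta]$. Replace $J$ by $J'=\{j\in J\mid s_j\le\theta\}$ and go to Step 1.

The choice in Step 4 is possible because there are $p+1$ disjoint intervals and at most $p$ slacks.

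**Theorem 2.** *Let the constraints be analytic and let $d\in L$. Algorithm 1 is well defined and performs Step 4 at most $p$ times. If the error bound holds at $x$, the algorithm does not fail. In that case, therefore, every $d\in L$ is the initial velocity of a feasible basic arc.*

*Proof.* We show that the following statement holds whenever Step 1 is reached:

$(*)$ $J$ contains a basis, and $g_j(y_{B'}(t))<0$ for every basis $B'\subset J$, every $j\notin J$ and all small $t>0$.

It holds initially, because $a_j^Td<0$ for $j\notin J(d)$.

Assume $(*)$, and suppose that $y_B$ is not feasible. Then only constraints in $J$ are violated along $y_B$, and $\rho(t)>0$ for small $t>0$. The limit $c$ exists by analyticity, and

$$\|c\|_\infty=1,\qquad c_B=0.$$

Recall that, as $y,y'\to0$,

$$g(y')-g(y)=A(y'-y)+o(\|y'-y\|).\tag{3}$$

Let $B'\subset J$ be a basis, and let $v_{B'}\in V$ solve $c_{B'}+A_{B'}v=0$. The difference $y_{B'}(t)-y_B(t)$ lies in $V$, on which $A_{B'}$ is injective. The rows $B'$ of (3) therefore show that this difference equals $\rho(t)v_{B'}+o(\rho(t))$. Using (3) again,

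$$g_J(y_{B'}(t))/\rho(t)\longrightarrow c+A_Jv_{B'}.\tag{4}$$

Suppose that the polyhedron of Step 3 is nonempty. It has a vertex because $J$ contains a basis. The constraints active at $\tilde v$ contain a basis, so $J'$ does too. For a basis $B'\subset J'$,

$$\|A_{B'}(v_{B'}-\tilde v)\|_\infty=\|s_{B'}-(c-\tilde c)_{B'}\|_\infty\le\theta .$$

By (2), for every $j\in J$,

$$|c_j+a_j^Tv_{B'}+s_j|=|c_j-\tilde c_j+a_j^T(v_{B'}-\tilde v)|\le\eta+\Gamma\theta\le K\theta.\tag{5}$$

If $j\in J\setminus J'$, then $s_j>K\theta$, and (4) and (5) give $g_j(y_{B'}(t))<0$ for small $t>0$. So $(*)$ holds for $J'$.

If $J'$ were equal to $J$, we could take $B'=B$ in (5). Since $v_B=0$, this would give

$$1=\|c\|_\infty\le\theta+K\theta\le2\eta K^{p+1}\le\tfrac12 .$$

Hence $J$ loses an element at each Step 4.

Finally, assume the error bound. By $(*)$, there are points $z(t)\in X$ with $\|z(t)-y_B(t)\|=O(\rho(t))$. Let $v$ be a limit point of $(z(t)-y_B(t))/\rho(t)$ as $t\downarrow0$. From $g_J(z(t))\le0$ and (3) we get $c+A_Jv\le0$. The orthogonal projection of $v$ onto $V$ satisfies the same inequality, and $\tilde c\le c$. So the polyhedron of Step 3 is nonempty. □

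Three more lemmas lead from Theorem 2 to the cost of quasinormality.

**Lemma 3.** *For an instance and a rational $d\in L$, Algorithm 1 can be executed in polynomial time with a PosSLP oracle.*

*Proof.* We first show how to find the sign of $\gamma(y_B(t))$ for small $t>0$, where $\gamma$ is a given rational polynomial of degree at most $D$. Write

$$(A_BA_B^T)^{-1}g_B(td+A_B^Tu)=u+Q(t,u).$$

The polynomial map $Q$ has polynomial size and no terms of degree less than two. Compute an integer $M\ge1$ that bounds $\|Q''\|$ on the unit ball, and put $R=1/(8M)$. For $|t|\le R$ and $\|u\|\le R$, we have $\|Q\|\le R/8$ and $\|Q_u\|\le1/4$.

By contraction, $u+Q(t,u)=0$ has a unique solution $u(t)$ with $\|u\|\le R$, and $\|u(t)\|\le R/8$. Thus $y_B(t)=td+A_B^Tu(t)$ is described on $[0,R]$ by an existential formula of polynomial length.

By Lemma 1, there is a polynomially bounded $k$, with $\tau_k\le R$, such that $\gamma(y_B(t))$ has constant sign on $(0,\tau_k]$. Apply Lemma 1 again, to the formula $|\gamma(y_B(\tau_k))|\ge\varepsilon$. We obtain a polynomially bounded $k'$ such that $\gamma(y_B(\tau_k))$ is either zero or at least $\tau_{k'}$ in absolute value.

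Now run Newton's method for $u(\tau_k)$, starting from $u=0$. Its errors satisfy $\epsilon_{i+1}\le M\epsilon_i^2$ and $M\epsilon_0\le1/64$. So the iterates stay in the ball of radius $R$, and $\epsilon_i\le\tau_i$. Polynomially many iterations give $\gamma(y_B(\tau_k))$ with error less than $\tau_{k'}/3$. Comparison with $\pm\tau_{k'}/2$ then determines the sign.

The Newton systems can be solved by elimination without pivoting, since $\|Q_u\|<1$. If each number is stored as a quotient of two circuits, the comparisons are PosSLP queries.

These sign tests decide Step 1. They also find $j_*$ and $\sigma=\pm1$ with $\rho(t)=\sigma g_{j_*}(y_B(t))$ for small $t>0$. Bisection on $\zeta\in[-1,1]$, applied to $\gamma=g_j-\zeta\sigma g_{j_*}$, yields $\tilde c_j$ after $O(\log(1/\eta))$ tests. Steps 3 and 4 are rational linear programming and arithmetic on data of polynomial size. □

**Lemma 4.** *∀POS is complete for $\mathrm{coNP}^{\mathrm{PosSLP}}$.*

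*Proof.* Membership is clear. Consider a nondeterministic polynomial-time oracle machine and an input. We must express by ∀POS that all its computations reject.

Let $b$ encode the nondeterministic choices and a guessed list of oracle answers. Pad the queries to a fixed number and length. The queries and the verdict are then computed from $b$ by Boolean circuits of polynomial size, which we arithmetize. For the moment we allow divisions.

The integer $q_k(b)$ represented by the $k$th query is also computed by a circuit of polynomial size: each of its gates is a sum of the possible operations, multiplied by $0$-$1$ selectors. Let $u_k=\pm(2q_k-1)$, with the sign chosen so that $u_k>0$ exactly when the $k$th guess is wrong. Add one number equal to $\pm1$, positive exactly when the verdict is rejection.

We obtain $m$ numbers with $1\le|u_k|\le2^{2^s}$, where $m$ and $s$ are polynomially bounded. All computations reject if and only if, for every $b$, some $u_k$ is positive.

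For $R\ge1$, the map $u\mapsto(u+R^2/u)/(2R)$ preserves signs and sends $1\le|u|\le R^2$ into $1\le|u|\le R$. Apply it to each $u_k$ with $R=2^{2^{s-1}},\dots,4,2$. Then apply it $O(\log m)$ times with $R=1$, which at least halves $|u|-1$ each time. This gives $1\le|u_k|\le1+1/m$.

Now some $u_k$ is positive if and only if $\sum u_k+m-1>0$. To remove the divisions, carry numerators and denominators separately, and output the product of the last numerator and denominator. □

**Lemma 5.** *Consider an instance in variables $(t,z,w)$, with $z\in\mathbb R^r$ and $x=(0,0,\bar w)$, whose constraints include $\pm z_i-t\le0$ for all $i$. Let $b\in\{-1,1\}^r$. Suppose that $L$ contains a vector of the form $(1,b,\cdot)$, and that $z/t$ avoids a fixed neighborhood of $b$ at all feasible points near $x$ with $t>0$. Then the instance is unqualified.*

*Proof.* For some $\varepsilon>0$, we have $b^Tz\le(r-\varepsilon)t$ on $X$ near $x$. So $(r-\varepsilon)t-b^Tz$ has a local minimum at $x$. Its derivative along $(1,b,\cdot)$ is $-\varepsilon$. □

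We can now prove the central result.

**Theorem 3.** *∀POS reduces to every constraint qualification implied by quasinormality. There is a constraint qualification, implied by the error bound, that reduces to ∀POS. Consequently, the cost of both quasinormality and the error bound is ∀POS.*

*Proof.* Fix deterministic rules for the choices in Algorithm 1, and consider the condition

$$\text{Algorithm 1 returns a basis for every }d\in\mathcal G.\tag{6}$$

The error bound implies (6), by Theorem 2. If (6) holds, then $\mathcal G\subset T$, so Guignard's condition holds. Hence (6) is a constraint qualification. By Lemma 3 it belongs to $\mathrm{coNP}^{\mathrm{PosSLP}}$, and by Lemma 4 it reduces to ∀POS.

For the lower bound, let $C$ be a circuit with $r$ inputs. Replacing $C$ by $2C-1$, we may assume that $|C(b)|\ge1$ for all sign vectors $b$. If $C$ has $s$ gates, its degree is at most $2^s$, and the absolute values of its coefficients have sum at most $2^{2^s}$. Define

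$$\psi(\xi)=\sum_{i=1}^r(\xi_i^2-1)^2,\qquad R(\xi)=(2+\|\xi\|^2)^{2^{s+2}},\qquad F=C+R^2\psi .$$

The polynomial $F$ has a circuit of polynomial size, and it agrees with $C$ on sign vectors. If $b$ is a sign vector nearest to $\xi$, then $\|\xi-b\|^2\le\psi(\xi)$. The Mean Value Theorem gives

$$|C(\xi)-C(b)|\le2^s2^{2^s}\max\{1,\|\xi\|\}^{2^s}\|\xi-b\|\le R(\xi)\sqrt{\psi(\xi)} .$$

So, if $C$ is positive on all sign vectors, $F\ge1-R\sqrt\psi+R^2\psi>0$ on $\mathbb R^r$.

Evaluate $F(z/t)$ by carrying pairs (numerator, denominator). Start from $(z_i,t)$ for the inputs and $(t,t)$ for the constant $1$, and use the rules

$$(\nu,\delta)\pm(\nu',\delta')=(\nu\delta'\pm\nu'\delta,\ \delta\delta'),\qquad(\nu,\delta)(\nu',\delta')=(\nu\nu',\ \delta\delta').$$

Every denominator is a positive power of $t$. For the final pair, put $\varphi=-\nu\delta$. Then $\varphi(0,z)=0$, and $\varphi(t,z)=-\delta^2F(z/t)$ for $t\ne0$.

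Each quantity in this computation is a quadratic form $q_k$ in $t$, $z$ and the earlier quantities. Name the quantities $w_1,\dots,w_m$, the last being $\varphi$. Take $x=0$ and the constraints

$$e_k=w_k-q_k=0\quad(1\le k\le m),\qquad\pm z_i-t\le0,\qquad g_0=w_m+\sum_{k<m}e_k\le0 .$$

The functions $(t,z,e)$ are coordinates, $g_0=\varphi$ on $\{e=0\}$, and $\nabla g_0(0)=\sum_{k=1}^m\nabla e_k(0)$. In a singular pair, the $t$-component forces the multipliers of $\pm z_i-t$ to vanish. So, up to a positive factor, the only singular pair has multiplier $1$ for $g_0$ and $-1$ for every $e_k$.

Suppose that $C$ is positive on all sign vectors, so that $\varphi\le0$ everywhere. In the coordinates $(t,z,e)$, the function $g_0$ increases with each $e_k$ near the origin. Therefore, at a point near $x$ where all $e_k<0$, we have $g_0\le\varphi(t,z)\le0$. This is quasinormality.

Suppose instead that $C(b)<0$ for some $b$. Then $F<0$ near $b$, whereas feasible points with $t>0$ satisfy $F(z/t)\ge0$. Since $(1,b,0)\in L$, Lemma 5 shows that the instance is unqualified. □

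## 4 Relations with other constraint qualifications

By Theorem 1, CPLD implies a qualification that has a randomized polynomial test. Unless NP = RP, CPLD itself has no such test.

**Proposition 1.** *CPLD is coNP-complete.*

*Proof.* A violation is certified by a singular pair of polynomial size and a point of $\{0,\dots,nD\}^n$ at which the corresponding gradients are independent. Indeed, a minor of these gradients is nonzero at points arbitrarily near $x$ exactly when it is a nonzero polynomial, and then it does not vanish on this grid.

For hardness we use PARTITION [24]: given positive integers $a_1,\dots,a_r$, is $a^Tb=0$ for some sign vector $b$? Take $x=0\in\mathbb R^{r+1}$ and the equalities

$$h_i^\pm=y_i\pm a_iz=0,\qquad h_0=y_1+\dots+y_r+z^2=0 .$$

If $a^Tb=0$, the gradients of $h_0$ and of the $h_i^{b_i}$ form the support of a singular pair, but they are independent for $z\ne0$. So CPLD fails.

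Suppose that there is no such $b$. A linear relation at $0$ that involves $h_0$ must involve one of $h_i^\pm$ for each $i$, and both for some $i$. It then involves at least $r+2$ vectors, which are dependent at every point. The other relations involve only linear constraints. So CPLD holds. □

Next we consider the weakest end of the hierarchy.

**Theorem 4.** *∀FEAS reduces to every constraint qualification implied by Abadie's condition, and Guignard's condition reduces to ∀FEAS. Consequently, the cost of both conditions is ∀FEAS.*

*Proof.* Given $P(b,w)$, let $\hat P(u,v,\sigma)=\sigma^2P(u/\sigma,v/\sigma)$, which is a system of quadratic forms. In the variables $(t,z,\sigma,u,v)$, take $x=0$ and the constraints

$$|z_i|\le t,\quad\sigma=t^3,\quad|u_i|\le t^2,\quad|v_j|\le t^2,\quad u_i^2=\sigma^2,\quad z_iu_i\ge0,\quad\hat P(u,v,\sigma)=0.\tag{7}$$

Each absolute value stands for two inequalities. Here $L=\{(t,z,0,0,0)\mid\|z\|_\infty\le t\}$.

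Suppose that $P(b,\cdot)=0$ is solvable for every $b$. Given $\xi\in[-1,1]^r$, choose $b$ with $\xi_ib_i\ge0$ for all $i$, and a solution $w$ for this $b$. The arc $(t,t\xi,t^3,t^3b,t^3w)$ is feasible for small $t>0$. Hence $T=L$.

Suppose that there is no solution for $\bar b$. At a feasible point with $t>0$, the sign vector $u/\sigma$ admits the solution $v/\sigma$, so it differs from $\bar b$. Therefore $z_i\bar b_i\le0$ for some $i$, and Lemma 5 applies.

For the upper bound, note that Guignard's condition is equivalent to $\mathcal G\subset\operatorname{cl\,conv}T$. Let $\Psi_d(\eta,\delta,\varepsilon)$ be the statement that there are $y_1,\dots,y_n\in X$ and $\alpha_1,\dots,\alpha_n\ge0$ with

$$\|y_i-x\|<\varepsilon,\qquad\delta\alpha_i\|y_i-x\|\le1,\qquad\Big\|\sum_i\alpha_i(y_i-x)-d\Big\|<\eta .$$

By Carathéodory's theorem for cones and compactness,

$$d\in\operatorname{cl\,conv}T\iff\forall\eta>0\ \exists\delta>0\ \forall\varepsilon>0\ \ \Psi_d(\eta,\delta,\varepsilon).$$

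The statement $\Psi_d$ is monotone in each of its arguments, so only small values of each argument matter. Three successive applications of Lemma 1 replace $\eta,\delta,\varepsilon$ by numbers $\tau_{k_1},\tau_{k_2},\tau_{k_3}$. The indices are polynomially bounded, uniformly for $d\in\mathcal G$.

Encode the integer vectors of a box containing $\mathcal G$ by sign vectors $b$. The statement "$d\notin\mathcal G$ or $\Psi_d(\tau_{k_1},\tau_{k_2},\tau_{k_3})$" is an existential formula of polynomial length with free variables $b$. With additional existential variables, it becomes a system of quadratic equations (see [19, Lemma 1.6]). □

Pseudonormality and CPG are not covered by the lower bound of Theorem 3. The next theorem shows that they too lie beyond the tractable level. It applies in particular to cone continuity, which is implied by CPG [7].

**Theorem 5.** *Every constraint qualification implied by pseudonormality is coNP-hard, and so is every constraint qualification implied by CPG.*

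*Proof.* For pseudonormality, let $a\in\mathbb Z^r$ be an input of PARTITION, and put $\delta=1/(1+\|a\|^2)$. Take $x=0$ and the constraints

$$\pm z_i\le t,\qquad\pm2tz_i\le w_i,\qquad\sum_iw_i\le\|z\|^2+(r-\delta)t^2+(a^Tz)^2 .$$

Define $\varphi(t,z)=\delta t^2-\sum_i(|z_i|-|t|)^2-(a^Tz)^2$. Every feasible point satisfies $\varphi\le0$. If $a^Tb=0$ for a sign vector $b$, then $\varphi(1,b)>0$, and Lemma 5 applies by homogeneity and continuity.

Suppose that there is no such $b$. For $\xi\in\mathbb R^r$ and a nearest sign vector $b$,

$$1\le(a^Tb)^2\le(1+\|a\|^2)\big((a^T\xi)^2+\|\xi-b\|^2\big).$$

Hence $\varphi\le0$ everywhere. Up to scaling, a singular pair has multiplier $0$ for the first group of constraints, multipliers $\mu_i^++\mu_i^-=1$ for the second group, and multiplier $1$ for the last constraint. So $\mu^Tg\le\varphi\le0$, and pseudonormality holds.

For CPG we use MAX-CUT [24]. Take a graph with $r\ge2$ vertices, whose maximum cut has size $\kappa$, and an integer $1\le K\le r^2$. The convex form $Q(z)=\frac14\sum_{\{i,j\}\text{ edge}}(z_i-z_j)^2$ has maximum $\kappa$ on $[-1,1]^r$. Put

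$$q=\frac{t^4Q(z)}{K-1/2},\qquad\ell_i^\pm=\frac{2t\pm z_i}3,\qquad\varphi=tq^k-\sum_{i,\pm}(\ell_i^\pm)^{6k+1},$$

where $k=c_0r^3$ and $c_0$ is a sufficiently large absolute integer constant. The polynomial $\varphi$ is homogeneous and has a formula of polynomial size. Apply Lemma 2 to it, and consider at $x=(0,0,\bar w)$ the system

$$e=0,\qquad\pm z_i-t\le0,\qquad\omega\le0 .$$

Suppose that $\kappa\ge K$. An optimal sign vector $b$ gives

$$\varphi(1,b)\ge\Big(1+\frac1{2r^2}\Big)^k-2r>0 .$$

Near $x$ we have $\omega=\varphi$ on $\{e=0\}$, and $\nabla\varphi(0)=0$. So $L$ contains a vector $(1,b,\cdot)$, and Lemma 5 applies.

Suppose that $\kappa\le K-1$. Let $\nu=\max_{i,\pm}|\ell_i^\pm|=(2|t|+\|z\|_\infty)/3$. The inequality of the means gives $t^2\|z\|_\infty\le\nu^3$, and so

$$0\le q\le\Big(1-\frac1{2r^2}\Big)\nu^6 .$$

Take a point with $\nu=1$ and a direction $(1,\xi)$ with $\|\xi\|_\infty\le1$. Each $\ell_i^\pm$ has derivative at least $1/3$ in this direction. Hence the sum in $\varphi$ has derivative at least $(6k+1)/3>1$. The derivative of $q$ is $O(r^2)$, so that of $tq^k$ is at most

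$$O(kr^2)\Big(1-\frac1{2r^2}\Big)^{k-1}<1 .$$

By homogeneity, $\nabla\varphi^T(1,\xi)\le0$ at every point. By Farkas' lemma, $\nabla\varphi$ is everywhere a nonnegative combination of the gradients of the functions $\pm z_i-t$.

By (1), $\nabla\omega$ equals $\beta(e)\nabla\varphi$ plus a combination of the $\nabla e_i$, and $\beta(e)>0$ near $x$. The constraints other than $\omega\le0$ satisfy MFCQ, because $(t,z,e)$ are coordinates. Therefore CPG holds. □

A constraint qualification also promises that a feasible point which is not KKT can be improved. The three levels of the table reappear when we try to compute the improvement.

**Corollary 1.** *Let an instance and a rational vector $\nabla f(x)$ be given, and suppose that $x$ is not a KKT point.*

*(a) Under CRSC, and hence under CPLD, one can compute in polynomial time a pair $(d,B)$ whose basic arc is feasible and satisfies $\nabla f(x)^Td<0$.*

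*(b) Under the error bound, and hence under quasinormality, one can do so in polynomial time with a PosSLP oracle.*

*(c) Under Abadie's condition at $x$, with $f$ linear, it is NP-hard even to find the signs of the coordinates of a feasible point with a smaller objective value.*

*Proof.* Linear programming gives a rational $d$ in the relative interior of $L$ with $\nabla f(x)^Td<0$. Part (b) follows from Theorem 2 and Lemma 3.

For this $d$, the set $J(d)$ consists of the equalities and $J_-$. Let $B$ be any basis. Under CRSC, the gradient of each constraint in $J(d)$ is a combination of the gradients of $g_B$ near $x$. So each such constraint is constant along $y_B$, as in [1, Lemma 2]. The other constraints are negative along $y_B$ for small $t>0$. This proves (a).

For (c), take a satisfiable Boolean formula. Write quadratic equations $P(w)=0$ whose solutions are the $\pm1$ vectors that record its inputs and gates at satisfying assignments. Form (7) with one dummy variable $b$, and take $f=-t$. Abadie's condition holds at $x$, and $x$ is not a KKT point. At every feasible point with $f<0$, the signs of $v$ give a satisfying assignment. □

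## 5 Conclusions

For rational polynomial constraints of degree at most $D$, with $D\ge3$ fixed, and at rational points, we have found the exact cost of the main constraint qualifications. CPLD can be relaxed to a condition that has a randomized polynomial test, and no relaxation is easier than testing symbolic determinants. Unless NP = RP, no qualification with such a test can cover all quasinormal points, all pseudonormal points or all CPG points. In this sense CRSC is the last tractable member of the chain CRCQ, CPLD, CRSC, CPG, cone continuity.

Quasinormality nevertheless has algorithmic content. It yields feasible arcs defined by independent constraints, and, for these polynomial instances, polynomially many exact arithmetic operations find them. Under Abadie's condition alone, finding a better feasible point is NP-hard.

The complexity results concern exact data and the worst case. They identify each level with a reference problem, and they do not separate the levels unconditionally. We have not determined the exact cost of pseudonormality, CPG or cone continuity, nor that of the variant of CRSC in [8]. The reduction in Theorem 1 uses cubic constraints, and we do not know whether quadratic ones suffice.

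## References

[1] R. Andreani, J. M. Martínez and M. L. Schuverdt, The CPLD condition of Qi and Wei implies the quasinormality constraint qualification, report, IMECC-UNICAMP (2004). Journal version in *Journal of Optimization Theory and Applications* 125 (2005).

[2] L. Qi and Z. Wei, On the constant positive linear dependence condition and its application to SQP methods, *SIAM Journal on Optimization* 10, pp. 963-981 (2000).

[3] M. R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

[4] R. Janin, Directional derivative of the marginal function in nonlinear programming, *Mathematical Programming Study* 21 (1984).

[5] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, *Mathematical Programming* 135, pp. 255-273 (2012).

[6] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, Two new weak constraint qualifications and applications, *SIAM Journal on Optimization* 22, pp. 1109-1135 (2012).

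[7] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, pp. 96-110 (2016).

[8] R. Andreani, M. da Rosa and L. D. Secchin, A new constant-rank-type condition related to MFCQ and local error bounds, Optimization Online (2025, revised 2026).

[9] D. P. Bertsekas and A. E. Ozdaglar, Pseudonormality and a Lagrange multiplier theory for constrained optimization, *Journal of Optimization Theory and Applications* 114, pp. 287-343 (2002).

[10] L. Minchenko and A. Tarakanov, On error bounds for quasinormal programs, *Journal of Optimization Theory and Applications* 148, pp. 571-579 (2011).

[11] F. J. Gould and J. W. Tolle, A necessary and sufficient qualification for constrained optimization, *SIAM Journal on Applied Mathematics* 20, pp. 164-172 (1971).

[12] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming* 39, pp. 117-129 (1987).

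[13] A. A. Ahmadi and J. Zhang, On the complexity of testing attainment of the optimal value in nonlinear optimization, arXiv:1803.07683.

[14] N. Hamada, K. Hayano and H. Teramoto, Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381.

[15] M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM Journal on Computing* 21, pp. 54-58 (1992).

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* 34, pp. 250-256 (1986).

[17] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM Journal on Computing* 38, pp. 1987-2006 (2009).

[18] R. Beigel, N. Reingold and D. Spielman, PP is closed under intersection, *Journal of Computer and System Sciences* 50, pp. 191-202 (1995).

[19] M. Schaefer and D. Štefankovič, Beyond the existential theory of the reals, arXiv:2210.00571.

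[20] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *Journal of the ACM* 27, pp. 701-717 (1980).

[21] V. Kabanets and R. Impagliazzo, Derandomizing polynomial identity tests means proving circuit lower bounds, *Computational Complexity* 13, pp. 1-46 (2004).

[22] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[23] M. Mahajan and V. Vinay, Determinant: combinatorics, algorithms, and complexity, *Chicago Journal of Theoretical Computer Science*, Article 5 (1997).

[24] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.
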